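# ROBUST DELAY-INDEPENDENT STABILIZATION OF IRREDUCIBLE MARKOVIAN JUMP SYSTEMS WITH FAST HISTORY-DEPENDENT DELAYS: AN EXACT GRAPH CONDITION AND A DELAY-FREE ADAPTIVE SLIDING MODE CONTROLLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a continuous-time Markovian jump linear system, with observed modes and partly unknown transition rates, can be robustly stabilized for every bound on its unknown state delay. The transition graph is assumed strongly connected, the derivative of the delay may reach one, and the delayed matrix carries an arbitrarily small time-varying uncertainty. The delay and the uncertainty may depend on the past. In this setting, a convex condition on one seminorm per mode is necessary and sufficient. The condition involves the transition graph but not the values of the rates. When it holds, a single sliding mode controller, with one scalar adaptive parameter and no delayed states, gives stochastic stability for all delay bounds and all admissible rates, despite bounded matched disturbances. When it fails and all possible transitions have positive rates, no causal controller works beyond a finite delay bound, even with unlimited memory and gain and with measurements of the delay. Examples show that the derivative threshold one cannot be lowered, and that stabilization may require a gain that grows with the delay bound.

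## 1. Introduction

Markovian jump systems (MJSs) model plants whose structure changes abruptly and at random [1]. Their transition rates are rarely known completely. Zhang and Boukas [2] and Zhang and Lam [3] therefore developed linear matrix inequality (LMI) designs for partly unknown rates.

Unknown time-varying delays are a second source of uncertainty. The standard delay-independent Lyapunov–Krasovskii tests require the derivative of the delay to stay below one [4]. Faster delays are treated by delay-dependent estimates [5] or by Razumikhin functions, which also yield feedback laws [6]. These conditions are sufficient. When they fail, they do not reveal whether the fault lies with the test, the controller structure or the plant.

Sliding mode control (SMC) adds rejection of matched disturbances, and was developed for MJSs in [7, 8]. Zohrabi, Zakeri, Abolmasoumi and Momeni [9] brought all of these features together. They allow partly unknown rates and delay derivatives above one. They use mode-dependent sliding surfaces, and they propose an adaptive law that needs no delayed state.

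Two difficulties remain in that design. First, the adaptive law assumes that $\|x(t+\theta)\|\le r\|x(t)\|$ along solutions. This does not follow from the Razumikhin theorem, and it fails whenever a nonzero trajectory passes through the origin. Second, a state on the surface of one mode is generally off the surface of the next, so every jump starts a new reaching phase. Behind both lies a basic question: which plants can a delay-free adaptive sliding mode controller stabilize, and could a better informed controller do more?

Several converse results are related to this question. Lewis and Anderson [10] used small perturbations to make a delay-independent stability test necessary. Tsitsiklis [11] proved converse Lyapunov theorems for asynchronous iterations, and Khammash and Pearson [12] proved necessity of $\ell_1$ small-gain conditions. For systems without delay, Blanchini [13] showed when measuring a parameter does not help stabilization, and Alves Lima, Della Rossa and Girard [14] showed that memory is not needed to stabilize switched linear systems. Guo [15] characterized adaptive stabilizability of MJSs with hidden modes. None of these works treats stochastic stabilization with delays.

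Motivated by this, we answer the question for robust delay-independent stabilization. We assume a strongly connected transition graph and a derivative bound $\mu\ge1$, and we let the delay and a small uncertainty depend on the past. The results are as follows.

- Stabilizability by arbitrary causal controllers is equivalent to a convex condition that sees the Markov chain only through its graph (Corollary 1).
- Under this condition, one delay-free adaptive sliding mode controller works for all delay bounds and all admissible rates, with no assumption on the trajectories (Theorem 3). Its surfaces are in general nonlinear.
- The condition is strictly weaker than its version with one seminorm common to all modes. In the gap, the gain must grow with the delay bound (Corollary 2 and Section 4).

The use of convex invariant sets and their Minkowski sums is borrowed from set-theoretic control [16]. The idea that a long delay can replay stored values is familiar from asynchronous iterations [11]. Here the replay must defeat an arbitrary controller, exploit rare mode sequences, and never move backward in time.

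Section 2 states the problem and two lemmas. Section 3 constructs the surfaces and the controllers and then proves the converse. Section 4 gives examples, and Section 5 concludes.

## 2. Problem statement and preliminaries

Let $r_t$ be a Markov chain on $\ell=\{1,\dots,N\}$ with generator $\Lambda=(\lambda_{ij})$, relative to a filtration $(\mathcal F_t)$. Put $\bar\lambda=\max_i|\lambda_{ii}|$. When $r_t=i$, the plant is

$$
\dot x(t)=A_ix(t)+\big(A_{di}+\Delta(t)\big)x(t-\tau_i(t))+B_i\big[u(t)+F_iw(t)\big]. \tag{1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\operatorname{rank}B_i=m<n$. The initial function $\varphi$ is continuous on $[-h_2,0]$. The signals $\tau_i,\Delta,w$ are *admissible* if they are progressively measurable and satisfy

$$
\|\Delta(t)\|\le\varepsilon,\qquad \|F_iw(t)\|\le f, \tag{2}
$$

$$
0\le h_1\le\tau_i(t)\le h_2,\qquad \dot\tau_i(t)\le\mu. \tag{3}
$$

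For finite $\mu$ the delays are locally Lipschitz, while $\mu=\infty$ allows all measurable delays. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\|x_t\|=\max_{t-h_2\le t'\le t}\|x(t')\|$.

Only some entries of $\Lambda$ are known. Let $\mathcal U$ be the set of all generators with these entries. The unknown entries need not be bounded. The *transition graph* is

$$
\mathcal E=\{(i,j):\ i\ne j,\ \lambda_{ij}>0\text{ for some }\Lambda\in\mathcal U\}.
$$

Since $\mathcal U$ is convex, it contains generators that are positive on all of $\mathcal E$. We call them *full*.

A *causal controller* is a measurable nonanticipative map from $\varphi$ and the paths of $r,\tau_i,\Delta,w$ to a locally integrable input. This includes every well-posed deterministic state feedback, with or without memory.

**Definition 1.** A closed loop is *stochastically stable* if $\mathsf E\int_0^\infty\|x(t)\|^2dt<\infty$ for all initial data and all admissible signals. Given $h_1$ and $\mu$, system (1) is *robustly stabilizable independently of the delay* at $\Lambda$ if there is $\varepsilon>0$ such that, for every $h_2\ge h_1$, some causal controller makes it stochastically stable. The controller may depend on $h_2$ and $\Lambda$.

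Write $\mathcal N_i=\ker B_i^T$.

**Definition 2.** The *graph condition* holds if there are seminorms $p_1,\dots,p_N$ on $\mathbb R^n$ such that, with $p=\max_ip_i$,

$$
p_i(\xi)\le p_j(\xi),\qquad \xi\in\mathcal N_j,\ (i,j)\in\mathcal E, \tag{4}
$$

$$
p_i(\xi)+\alpha\big[p(A_{di}^T\xi)+\|\xi\|\big]\le p_i(\xi-\alpha A_i^T\xi),\qquad \xi\in\mathcal N_i,\ i\in\ell,\ 0<\alpha\le1. \tag{5}
$$

These constraints are convex in $(p_1,\dots,p_N)$. Inequality (4) governs the reaching phase after a jump, and (5) governs the sliding motion.

The first lemma derives the graph condition from approximate data. Given $\varepsilon>0$, put $\varepsilon'=\varepsilon/(1+\max_i\|A_{di}\|)$ and fix an integer $S\ge1$ with

$$
2\max_i\|A_{di}\|\,(1+\varepsilon')^{1-S}\le\varepsilon/2.
$$

An *$\eta$-chain* is a family of seminorms $p_i^j\le2\|\cdot\|$, for $i\in\ell$ and $1\le j\le S$, such that for unit vectors $\xi$ and $0<\alpha\le1$,

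$$
p_i^j(\xi)\le p_l^j(\xi)+\eta,\qquad \xi\in\mathcal N_l,\ (i,l)\in\mathcal E, \tag{6}
$$

$$
p_i^j(\xi)+\alpha\,\omega_i^j(\xi)\le p_i^j(\xi-\alpha A_i^T\xi)+\eta,\qquad \xi\in\mathcal N_i. \tag{7}
$$

Here $\omega_i^1(\xi)=\varepsilon\|\xi\|$ and $\omega_i^{j+1}(\xi)=(1+\varepsilon')\max_lp_l^j(A_{di}^T\xi)$.

**Lemma 1.** *If an $\eta$-chain exists for every $\eta>0$, then the graph condition holds.*

**Proof.** The seminorms are uniformly Lipschitz, so the Arzelà–Ascoli theorem gives a $0$-chain. Put $p_i=\sum_{j=1}^S(1+\varepsilon')^{1-j}p_i^j$. Then (4) holds. A sum of maxima dominates the maximum of the sums, so

$$
\sum_{j=1}^S(1+\varepsilon')^{1-j}\omega_i^j(\xi)\ \ge\ \varepsilon\|\xi\|+p(A_{di}^T\xi)-2(1+\varepsilon')^{1-S}\|A_{di}^T\xi\|\ \ge\ p(A_{di}^T\xi)+\tfrac\varepsilon2\|\xi\|.
$$

Sum (7) with the same weights and multiply every $p_i$ by $2/\varepsilon$. This gives (5). $\square$

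For the second lemma, run finitely many independent Poisson clocks of rate one alongside $r_t$. An *event* is a jump of $r_t$ or a ring of a clock. An event at time $t$ is *isolated* if no event occurs in $(t,t+1]$.

**Lemma 2.** *Let $\chi$ be a predictable process with values in $\{0,1\}$. Suppose that some events are marked as they occur, with intensity at least $\lambda_0\chi(t)$, where $\lambda_0>0$. For every $n_0$ and $\beta>0$ there is $H$, independent of $\chi$, with the following property. On any fixed bounded interval, given the past, the probability that $\int\chi\,dt\ge H$ while fewer than $n_0$ marked events are isolated is at most $\beta$.*

**Proof.** The total event rate is bounded. Given the past at its occurrence, each marked event is therefore isolated with probability at least some $\pi_0>0$. Whether it is isolated is known by the time of the next marked event.

By comparison with Bernoulli trials, we can choose $n_1$ so that the following has probability at most $\beta/2$: there are $n_1$ marked events, and fewer than $n_0$ of the first $n_1$ are isolated.

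Now stop at the $n_1$-th marked event or at the end of the interval. Up to that time, $\lambda_0\mathsf E\int\chi\,dt\le n_1$. Hence the probability that $\int\chi\,dt\ge H$ with fewer than $n_1$ marked events is at most $n_1/(\lambda_0H)$. Take $H\ge2n_1/(\lambda_0\beta)$. $\square$

## 3. Main results

Suppose first that the graph condition holds. Replace $p_i$ by $2p_i+a\|\cdot\|$, where $a>0$ and $a(\|A_i\|+\|A_{di}\|)\le1$ for all $i$. This preserves (4) and (5).

Let $K_i$ be the convex body with support function $p_i$, and let $K=\operatorname{conv}\bigcup_iK_i$. Then $a\mathbb B\subset K_i\subset b\mathbb B$ for some $b$.

Let $\Pi_i$ be the orthogonal projection onto $\mathcal N_i$. Thus $y=\Pi_ix$ is the unactuated coordinate of the regular form. Define

$$
V_i(x)=\min\{\rho\ge0:\ \Pi_ix\in\rho\,\Pi_iK_i\}.
$$

The body $\Pi_iK_i$ has a Euclidean ball of $\mathcal N_i$ as a summand. Hence $V_i$ is continuously differentiable where it is positive, with $\nabla V_i\in\mathcal N_i$ and $1/b\le\|\nabla V_i\|\le1/a$. By (4),

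$$
V_j\le1\ \text{ on }K_i\qquad\text{if }(i,j)\in\mathcal E\text{ or }j=i. \tag{8}
$$

Theorem 1 designs the sliding surfaces, Theorems 2 and 3 design the control laws, and Theorem 4 is the converse.

**Theorem 1.** *Assume the graph condition and put $\sigma=1/(2b)$. For each $\delta\in(0,1]$ there are Lipschitz, positively homogeneous maps $c_i^\delta:\mathcal N_i\to\mathbb R^n$ such that*

$$
\Pi_ic_i^\delta(y)=y,\qquad c_i^\delta(y)\in V_i(y)(K_i+\delta\mathbb B), \tag{9}
$$

$$
\nabla V_i(y)^T\big(A_ic_i^\delta(y)+A_{di}z\big)\le-\sigma V_i(y)\qquad\text{for }y\ne0,\ z\in V_i(y)K. \tag{10}
$$

**Proof.** In terms of sets, (5) says that

$$
\Pi_i\big(K_i+\alpha(A_{di}K+\mathbb B)\big)\subset\Pi_i(I-\alpha A_i)K_i.
$$

Fix $y$ in $\Sigma=\{y\in\mathcal N_i:V_i(y)=1\}$ and put $\xi=\nabla V_i(y)$. Let $d$ maximize $\xi^Td$ over $A_{di}K+\mathbb B$. For each $\alpha$ there is $x_\alpha\in K_i$ with

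$$
y+\alpha\Pi_id=\Pi_ix_\alpha-\alpha\Pi_iA_ix_\alpha.
$$

Since $\xi$ is an outer normal of $\Pi_iK_i$ at $y$, we have $\alpha\xi^T(A_ix_\alpha+d)=\xi^T(\Pi_ix_\alpha-y)\le0$. A limit point as $\alpha\to0$ gives $x_y\in K_i$ with

$$
\Pi_ix_y=y,\qquad \xi^TA_ix_y+p(A_{di}^T\xi)\le-\|\xi\|\le-2\sigma. \tag{11}
$$

By continuity, the map $y'\mapsto x_y+y'-y$ satisfies (9) and (10) on a neighborhood of $y$ in $\Sigma$. Both properties survive convex combinations. A finite Lipschitz partition of unity therefore defines $c_i^\delta$ on $\Sigma$. Extend it by positive homogeneity. $\square$

Define the sliding variable $s=s_i^\delta(x)\in\mathbb R^m$ by

$$
x=c_i^\delta(\Pi_ix)+B_is. \tag{12}
$$

By (9), $\|s\|\le C\|x\|$ with $C$ independent of $\delta$. For $\varepsilon\le1$, and while $i$ and $\delta$ are constant,

$$
\dot s=u+F_iw+g,\qquad \|g(t)\|\le G_\delta\|x_t\|.
$$

The constant $G_\delta\ge1$ does not depend on $h_2$. We choose it to bound the Lipschitz constants of the maps $c_i^\delta$ as well. The SMC law is

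$$
u=-\big[k_\delta(1+\|s\|)+f\big]\frac{s}{\|s\|},\qquad k_\delta=G_\delta/\delta^2,\qquad \delta\in\{1,\tfrac12,\tfrac13,\dots\}. \tag{13}
$$

As usual, $s/\|s\|$ may take any value in the unit ball when $s=0$, and a solution means an adapted solution of this differential inclusion. Uniqueness is not needed, because the conclusions hold for every solution.

**Theorem 2.** *Assume the graph condition. There is $\varepsilon_0>0$, independent of $h_2$, $\mu$ and $\Lambda$, with the following property. For every $h_2$ and $\Lambda\in\mathcal U$ there are $\delta_0,C',\alpha'>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, the law (13) gives*

$$
\mathsf E\sup_{t'\ge t}\|x(t')\|^2\le C'e^{-\alpha't}\|\varphi\|^2. \tag{14}
$$

*The parameter $\delta\le\delta_0$ may be changed at integer times.*

**Proof.** Call the jump times and the integers *breakpoints*. Let $N_t$ be the number of jumps in $[0,t]$, and put

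$$
R(t)=\max_{-h_2\le t'\le t}\|x(t')\|,\qquad v(t)=V_{r_t}(x(t)).
$$

We work on $[0,L]$, where the integer $L$ is chosen below, and write $R=R(L)$. The constants $C$ and $M\ge1$ depend only on the plant matrices, $a$, $b$ and $f$.

*Step 1: motion between breakpoints.* Let $t_0$ be the last breakpoint not after $t$. Where $s\ne0$,

$$
\tfrac{d}{dt}\|s\|\le-k_\delta(1+\|s\|)+G_\delta\|x_t\|. \tag{15}
$$

It follows that

$$
\|s(t)\|\le e^{-k_\delta(t-t_0)}\|s(t_0)\|+\delta^2R(t). \tag{16}
$$

Also $\|\dot y\|\le CR(t)$. By (9) and (12),

$$
\|x(t)\|\le CR(t_0)+C\int_{t_0}^tR(t')\,dt'+C\delta^2R(t).
$$

For small $\delta_0$, Gronwall's inequality and $t-t_0\le1$ give $R(t)\le MR(t_0)$. Thus

$$
R(t)\le M^{t+N_t}\|\varphi\|\qquad\text{for integer }t. \tag{17}
$$

In particular we may assume $\varphi\ne0$.

Next we show that the reaching motion is almost straight. Let $d(t)$ be the distance from $s(t)$ to the segment $[0,s(t_0)]$. Where $d>0$, the gradient $\zeta$ of this distance satisfies $\zeta^Ts\ge d$, because the segment contains $0$. Using $\|s\|\le CR$, we obtain

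$$
\dot d\le-k_\delta d-\frac{k_\delta d}{CR}+f+G_\delta R.
$$

Since $d(t_0)=0$, this gives $d\le C\delta^2R$.

Call $t$ *settled* if $t-t_0\ge\delta/G_\delta$. At settled times, (16) and $e^{-1/\delta}\le\delta$ give

$$
\|s(t)\|\le C\delta_0R,\qquad x(t)\in v(t)K_{r_t}+C\delta_0R\,\mathbb B. \tag{18}
$$

At unsettled times, $\|c_i^\delta(y(t))-c_i^\delta(y(t_0))\|\le C\delta R$. The bound on $d$ then gives

$$
\operatorname{dist}\big(x(t),\,[\,c_i^\delta(y(t_0)),\,x(t_0)\,]\big)\le C\delta_0R. \tag{19}
$$

*Step 2: well separated jumps.* Let $\Omega_0$ be the event that $N_L\le N_0$ and that the breakpoints in $[0,L]$ are more than $\delta_0$ apart, where $\delta_0<1$. On $\Omega_0$, write $o$ for any quantity bounded by $\delta_0\|\varphi\|$ times a constant that may depend on $L$ and $N_0$. By (17), $C\delta_0R=o$.

The times just before a positive breakpoint are settled. So (8) and (18) show that $v$ increases by at most $o$ at a jump. Between jumps $|\dot v|\le CR$, and the unsettled times have measure at most $(L+N_0)\delta_0$. The total increase of $v$ at jumps and unsettled times is therefore $o$.

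By (9), (18), (19) and the convexity of $K$,

$$
x(t)\in\Big(\sup_{[t-1,t]}v\Big)K+o\,\mathbb B,\qquad 1\le t\le L. \tag{20}
$$

*Step 3: contraction on $\Omega_0$.* Consider a settled time with $v>0$ at which the delayed state lies in $(1+\varepsilon_0)v(t)K+o\,\mathbb B$. By (10) and (18),

$$
\dot v\le-\sigma v+C_1\varepsilon_0v+o,\qquad C_1=\frac ba\Big(2+\max_i\|A_{di}\|\Big).
$$

Fix $\varepsilon_0\le1$ with $C_1\varepsilon_0\le\sigma/2$, and put

$$
\theta=(1+\varepsilon_0)^{-1/3},\qquad H=\lceil h_2\rceil+1,\qquad T=\lceil4/(\sigma\theta^2)\rceil.
$$

Suppose that $t_1\ge H$, that $v\le\rho$ on $[t_1-H,t_1]$, and that $o$ is small relative to $\rho$. As long as $v\le\rho/\theta$, inclusion (20) makes the derivative estimate applicable at every settled time with $v\ge\theta^2\rho$. At those times $\dot v\le-\sigma\theta^2\rho/4$. With Step 2, this gives

$$
v(t)\le\max\Big\{\theta^2\rho,\ \rho-\tfrac14\sigma\theta^2\rho\,(t-t_1)\Big\}+o,\qquad t\ge t_1.
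$$

Hence the bound $v\le\rho/\theta$ is never lost, and $v\le\theta\rho$ on $[t_1+T,L]$.

Take $L=H+J(T+H)$. Apply this argument $J$ times, starting from $t_1=H$ and $\rho=M^{H+N_H}\|\varphi\|/a$. Every level used is at least $\theta^J\|\varphi\|/a$, so one sufficiently small $\delta_0$ serves on all of $\Omega_0$. By (20),

$$
\|x_L\|\le\frac{2b}{a}\,\theta^JM^{H+N_H}\|\varphi\|\qquad\text{on }\Omega_0. \tag{21}
$$

*Step 4: choice of constants.* The variable $N_t$ is stochastically dominated by a Poisson variable of mean $\bar\lambda t$. Choose $J$ so that the factor in (21) has second moment at most $1/4$. Then choose $N_0$ large, and finally $\delta_0$ small, so that Steps 1–3 apply and

$$
\mathsf E\big[M^{2(L+N_L)}\mathbf 1_{\Omega_0^c}\big]\le\tfrac14 .
$$

Dominated convergence allows this for all initial modes at once.

By (17) and (21), $\|x_L\|\le\Gamma\|\varphi\|$, where $\Gamma$ depends only on the mode path and $\mathsf E\Gamma^2\le1/2$. The Markov property gives $\mathsf E\|x_{jL}\|^2\le2^{-j}\|\varphi\|^2$. Applying (17) on each interval $[jL,(j+1)L]$ and summing proves (14). $\square$

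**Remark 1.** A delay with $\dot\tau_i=1$ can sample the state during a short reaching phase and hold that value for a long time. Fast reaching alone is therefore not enough. Estimate (19) ensures that the sampled value is harmless.

The number $\delta_0$ depends on the unknown $h_2$ and $\Lambda$. We remove this dependence with the adaptive law

$$
\dot\gamma=\|x\|+\|x\|^2,\qquad\gamma(0)=0,\qquad \delta(t)=\frac1{1+\lfloor\gamma(\lfloor t\rfloor)\rfloor}. \tag{22}
$$

It tunes both the gain and the accuracy of the surfaces.

**Theorem 3.** *Assume the graph condition and let $\varepsilon\le\varepsilon_0$. For every $h_2$, every $\mu\le\infty$ and every $\Lambda\in\mathcal U$, the controller (13), (22) has the following properties.*

*(a) The closed loop is stochastically stable, $\mathsf E\gamma(\infty)<\infty$, and $x(t)\to0$ almost surely. In particular, the gain and the surfaces change only finitely often, almost surely.*

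*(b) Almost surely, after every sufficiently late jump time $t_j$, the state is on the current surface from time $t_j+C\|x(t_j)\|$ until the next jump. The total time spent off the surfaces is almost surely finite.*

**Proof.** (a) Fix an integer $\gamma_*\ge1/\delta_0$. Let $\nu\le\infty$ be the first integer time at which $\gamma\ge\gamma_*$. Before $\nu$, the parameter $\delta$ belongs to a fixed finite set. Hence $\|\dot x\|\le C_*(1+R(t))$ for a deterministic $C_*$.

Suppose that $t\le\nu-1$ and $\|x(t)\|=R(t)>\max\{1,2\|\varphi\|\}$. Then $\|x\|\ge R(t)/2$ on the preceding interval of length $1/(4C_*)$, and this interval lies in $(0,\infty)$. Since $\gamma(t)<\gamma_*$, we get $R(t)^2\le16C_*\gamma_*$. Gronwall's inequality covers the remaining unit of time. Thus $x$ and $\gamma$ have deterministic bounds up to time $\nu$.

On $\{\nu<\infty\}$, Theorem 2 applies from the stopping time $\nu$. It gives $x\to0$ and a finite expectation for $\int_\nu^\infty(\|x\|+\|x\|^2)dt$. On $\{\nu=\infty\}$, the state is square integrable with bounded derivative, so again $x\to0$.

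(b) Eventually $\delta$ is constant and $G_\delta\|x_t\|\le k_\delta/2$. Since $k_\delta\ge1$, (15) then gives $\frac d{dt}\|s\|\le-1/2$ wherever $s\ne0$. Reaching takes at most $2\|s(t_j)\|\le C\|x(t_j)\|$, and $s$ then stays zero until the next jump. Finally,

$$
\mathsf E\sum_j\|x(t_j)\|\le\bar\lambda\,\mathsf E\int_0^\infty\|x\|\,dt<\infty. \qquad\square
$$

We now turn to the converse.

**Theorem 4.** *Let $\mathcal E$ be strongly connected, let $\Lambda\in\mathcal U$ be full, and suppose that the graph condition fails. For every $\varepsilon>0$ and $h_1\ge0$ there are $L,c>0$ with the following property. For every $h_2\ge3L$ and every causal controller, there are admissible signals with $w=0$, $\tau_1=\dots=\tau_N=\tau$ and $\dot\tau\le1$ such that, from a constant initial function of norm one,*

$$
\mathsf E\int_{kL}^{(k+1)L}\|x(t)\|^2dt\ge c\,2^k,\qquad k=0,1,\dots \tag{23}
$$

**Proof.** Regard $t-\tau(t)$ as the position of a *head* that reads the past trajectory. The constraint $\dot\tau\le1$ means that the head never moves backward. We divide time into epochs of length $L$. In each epoch we make the running maximum of $\|x\|$ double with probability at least $1/2$.

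*Step 1: constants.* By Lemma 1, there is $\eta\in(0,1]$ for which no $\eta$-chain exists. Put

$$
C_0=1+2\max_i(\|A_i\|+\|A_{di}\|+\varepsilon),\qquad \vartheta=\frac{\eta}{16C_0},\qquad\beta=\frac1{4S}.
$$

Partition $2\mathbb B$ into finitely many Borel cells of diameter at most $\vartheta$. Give each cell $Q$ a point $x_Q\in Q$ and an independent Poisson clock of rate one. A ring of that clock is a *request* for $Q$. Let $P$ be the number of pairs $(i,Q)$.

An event occurring while $r_{t-}=i$ and $x(t)\in Q$ has *type* $(i,Q,l)$ if it is a jump along $(i,l)\in\mathcal E$. It has type $(i,Q,Q')$ if it is a request for $Q'$. Since $\Lambda$ is full, Lemma 2 applies to every type, with $\chi=\mathbf 1\{r_{t-}=i,\ x(t)\in Q\}$.

By Lemma 2 and a union bound, we can choose successively $1=H_0<H_1<\dots<H_{P+1}$ so that, on any given interval, the following holds with conditional probability at least $1-\beta/2$.

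> **(E)** For each $\kappa\le P$, if the time spent in a pair $(i,Q)$ is at least $H_{\kappa+1}$, then each type $(i,Q,\cdot)$ has at least $PH_\kappa/\vartheta+1$ isolated events.

A *block* is an interval of length $T=PH_{P+1}$. Choose $J$ so that a block contains more than $J$ requests with probability at most $\beta/2$. Put

$$
\nu_S=1,\qquad \nu_j=2^{P+1}J\nu_{j+1},\qquad L=h_1+2+\sum_{j=1}^S(\nu_jT+h_1+1).
$$

None of these constants depends on the controller.

A *record* consists of one nonempty family of cells for each mode. There are at most $2^P$ records. For a given record, let $q_i$ be the support function of the union of its $i$-th family. The *seminorms of the record* are $\frac12[q_i(\xi)+q_i(-\xi)]$, and they are at most $2\|\xi\|$.

*Step 2: one epoch.* Rescale the state so that the running maximum of $\|x\|$ at the start of the epoch is one. Let $x_*$ be the state at the first nonnegative time at which this maximum was attained. Call that time the *anchor*. The *exit* is the first time in the epoch at which $\|x\|=2$.

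Initially the head is at $-h_1$. Unless stated otherwise, the head rests and $\Delta=0$.

First wait for time $h_1$. Then move the head linearly to the anchor in one unit of time. Let $i$ be the mode at that moment, and choose a unit $\xi\in\mathcal N_i$ with $\xi^TA_{di}x_*\ge0$. Apply $\Delta=\varepsilon\xi x_*^T$ for one unit of time. We call this interval the *probe*.

Next come stages $j=1,\dots,S$. Stage $j$ consists of $\nu_j$ blocks followed by a pause of length $h_1+1$. Only the first $J$ requests of a block are served, and none is served after the exit.

A block of stage $j$ *certifies* a record if it visits every cell of the record and the seminorms of the record satisfy (6) and (7) at level $j$. For $j>1$, the term $\omega^j$ is computed from the record selected in stage $j-1$.

If at least half the blocks of the stage certify some record, select a most frequently certified one. For $j<S$, it is certified by at least $J\nu_{j+1}$ blocks, which we call its *copies*. Otherwise the stage fails, and the head rests until the end of the epoch.

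Requests are served as follows.

- In stage 1, the head stays at the anchor. A request for $Q$ sets $\Delta=\frac\varepsilon2x_Qx_*^T$.
- In stage $j>1$, set $\Delta=\varepsilon'A_{di}$ in mode $i$. A request for a cell $Q$ of the record selected in stage $j-1$ moves the head linearly, in time $\vartheta$, to the first visit to $\overline Q$ in the earliest unused copy. A newly served request interrupts an unfinished move. Requests for other cells are ignored.

There are enough copies for all served requests. They are used in chronological order, so the head moves only forward. Also $\|\Delta\|\le\varepsilon$.

Let $d=(A_{di}+\Delta)x(t-\tau)$ be the delayed forcing term. Define

$$
W_i(\xi)=\begin{cases}\xi^TA_{di}x_*+\varepsilon\|\xi\|,&j=1,\\[2pt] (1+\varepsilon')\max_lq_l^{\,j-1}(A_{di}^T\xi),&j>1,\end{cases}
$$

where $q_l^{\,j-1}$ belongs to the record selected in stage $j-1$. For every $i$ and every unit $\xi$ there is a cell $Q'$ such that, once a request for $Q'$ has been carried out,

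$$
\xi^Td\ge W_i(\xi)-C_0\vartheta\qquad\text{in mode }i. \tag{24}
$$

Moreover,

$$
\tfrac12[W_i(\xi)+W_i(-\xi)]\ge\omega_i^j(\xi). \tag{25}
$$

The input cannot act on $\xi^Tx$ when $\xi\in\mathcal N_i$. So, before the exit,

$$
\big|\tfrac d{dt}\xi^Tx\big|\le C_0\qquad\text{in mode }i,\text{ for unit }\xi\in\mathcal N_i. \tag{26}
$$

*Step 3: most blocks certify a record.* Consider a block that ends before any exit, satisfies (E), and has at most $J$ requests.

One of the $P+1$ intervals $[H_\kappa,H_{\kappa+1})$ contains none of the $P$ occupation times. Call a pair *heavy* if its occupation time is at least $H_{\kappa+1}$, and *light* otherwise. A heavy pair exists by the choice of $T$. The light pairs occupy a total time of at most $PH_\kappa$.

The unit intervals that follow isolated events are disjoint, and at most one of them extends beyond the block. By (E), each type based at a heavy pair therefore has an isolated event whose following unit interval lies in the block and contains at most $\vartheta$ of light time. Call such an interval *clean*.

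A clean interval after a jump from $i$ to $l$ contains a heavy pair of mode $l$. By strong connectivity, every mode has a heavy cell. Thus the heavy cells form a record. Let $q_i$ be its support functions.

*Verification of (6).* Let $(i,l)\in\mathcal E$ and let $\xi\in\mathcal N_l$ be a unit vector. Choose a heavy pair $(i,Q)$ such that $\overline Q$ attains $q_i(\xi)$. At the start of a clean interval of type $(i,Q,l)$, we have $\xi^Tx\ge q_i(\xi)-\vartheta$. Within time $2\vartheta$, the state is in a heavy cell of mode $l$. By (26),

$$
q_i(\xi)\le q_l(\xi)+3C_0\vartheta\le q_l(\xi)+\eta. \tag{27}
$$

*Verification of (7).* We claim that, for unit $\xi\in\mathcal N_i$ and $0<\alpha\le1$,

$$
q_i(\xi)+\alpha W_i(\xi)\le q_i(\xi-\alpha A_i^T\xi)+\eta. \tag{28}
$$

Suppose not. Choose a heavy pair $(i,Q)$ attaining $q_i(\xi)$, a cell $Q'$ as in (24), and a clean interval $[t_0,t_0+1]$ of type $(i,Q,Q')$. Put $z=\xi^Tx-q_i(\xi)$, so that $z(t_0)\ge-\vartheta$.

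Call a time in this interval *regular* if the current pair is heavy and the request has been carried out. The other times have measure at most $2\vartheta$. At regular times $z\le0$ and $(\xi-\alpha A_i^T\xi)^Tx\le q_i(\xi-\alpha A_i^T\xi)$. Hence, by (24) and the failure of (28),

$$
\alpha\dot z=\alpha\xi^TA_ix+\alpha\xi^Td\ \ge\ z+\eta-C_0\vartheta.
$$

So $\dot z\ge\eta/2$ at almost all regular times, as long as $z\ge-\eta/4$. By (26), the other times lower $z$ by at most $2C_0\vartheta$ in total. Therefore $z$ never falls below $-3\eta/16$, and

$$
z(t)\ge-\tfrac3{16}\eta+\tfrac\eta2(t-t_0-2\vartheta).
$$

Since $\vartheta\le1/16$, this is positive on $[t_0+\frac34,t_0+1]$. That interval contains regular times, at which $z\le0$. This contradiction proves (28).

Average (27) and (28) over $\pm\xi$ and use (25). This gives (6) and (7), so the block certifies its record.

*Step 4: the exit is likely.* Call a block *bad* if it ends before any exit and certifies no record. By Step 3, each block is bad with conditional probability at most $\beta$. By Markov's inequality, a given stage fails without an exit with probability at most $2\beta$.

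If all $S$ stages succeeded, the selected records would give an $\eta$-chain, which is impossible. Given the past, the epoch therefore contains an exit with probability at least $1-2S\beta=1/2$.

*Step 5: iteration.* After an epoch with an exit, start another epoch. The head has not passed the exit time, and the new anchor is not earlier than that time. So the head again moves only forward. After an epoch without an exit, keep $\tau$ constant and $\Delta=0$ forever.

Every target of the head is at least $h_1$ old when it is chosen, so $\tau\ge h_1$. Every anchor after the first lies in the preceding epoch, so $\tau\le3L$. The delay is continuous and piecewise linear, and all decisions use only the past. The signals are therefore admissible.

With conditional probability at least $e^{-\bar\lambda}$, no jump occurs during the probe $[t_0,t_0+1]$. In that case $\frac d{dt}\xi^Tx\ge\varepsilon-\|A_i\|\|x\|$ there. Multiply by $(t-t_0)(t_0+1-t)$ and integrate by parts to get

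$$
\varepsilon/6\le(1+\|A_i\|)\int_{t_0}^{t_0+1}\|x\|\,dt
$$

in the rescaled variables.

Epoch $k$ is reached with probability at least $2^{-k}$, and its scale is then at least $2^k$. The Cauchy–Schwarz inequality now gives (23) with $c=e^{-\bar\lambda}\varepsilon^2/(6C_0)^2$. $\square$

**Corollary 1.** *Let $\mathcal E$ be strongly connected, $\Lambda\in\mathcal U$ full, $h_1\ge0$ and $1\le\mu\le\infty$. System (1) is robustly stabilizable independently of the delay at $\Lambda$ if and only if the graph condition holds. In that case, for some $\varepsilon_0>0$, the single controller (13), (22) works for all $\varepsilon\le\varepsilon_0$, all $h_2$ and all generators in $\mathcal U$.*

**Proof.** Necessity is Theorem 4. For sufficiency, the Lipschitz law $u=-k_\delta s-F_iw$ defines a causal controller. It satisfies (16) and $d\le\delta^2R$, so the proof of Theorem 2 applies to it. The last assertion is Theorem 3. $\square$

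Thus memory, knowledge of the rates, measurement of the delay and a finite derivative bound $\mu\ge1$ do not enlarge the class of plants that can be stabilized in this sense. They may still affect how large $\varepsilon$ can be.

**Corollary 2.** *In the setting of Corollary 1, suppose that the controllers in Definition 1 satisfy $\|u(t)\|\le k_0\max_{t'\le t}\|x(t')\|$ when $w=0$, with $k_0$ independent of $h_2$. Then (5) has a solution with $p_1=\dots=p_N$.*

**Proof.** Repeat the proof of Theorem 4 with $C_0$ increased by $2k_0\max_i\|B_i\|$. Now (26), and hence (27), holds for every unit $\xi\in\mathbb R^n$. Lemma 1 remains valid when (4) and (6) are required for all $\xi$. We obtain a solution with $p_i\le p_j$ on $\mathbb R^n$ for every edge. Strong connectivity makes these seminorms equal. $\square$

When the sliding dynamics are scalar, the graph condition is a finite linear program.

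**Corollary 3.** *Let $m=n-1$ and let the unit vector $\xi_i$ span $\mathcal N_i$. The graph condition holds if and only if there are $x_1,\dots,x_N\in\mathbb R^n$ such that, for all $i,l\in\ell$ and $(i,j)\in\mathcal E$,*

$$
\xi_i^Tx_i\ge0,\qquad |\xi_j^Tx_i|\le\xi_j^Tx_j,\qquad \xi_i^TA_ix_i+|\xi_i^TA_{di}x_l|\le-1. \tag{29}
$$

*The surfaces can then be taken linear and independent of $\delta$.*

**Proof.** Given (29), take $p_i(\xi)=|\xi^Tx_i|$. Conversely, let $x_i\in K_i$ be the point (11) for $y=p_i(\xi_i)\xi_i$. Then (4) and (11) give (29). For these points, the linear maps $c_i(y)=(\xi_i^Ty)\,x_i/p_i(\xi_i)$ satisfy (9) and (10) for every $\delta$. $\square$

**Remark 2.** The signals in Theorem 4 depend on the past of the closed loop. We do not claim necessity for delays and uncertainties that are fixed in advance, although Theorems 2 and 3 cover them. The bound $3L$ is not meant as a useful estimate of the delay margin. For $m<n-1$ the graph condition is convex but infinite-dimensional, and no finite test is claimed.

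## 4. Numerical examples

Both examples have $n=2$, $m=1$ and $N=3$, so (29) can be checked by hand.

**Case I.** Consider the plant of [9]:

$$
A_1=\begin{bmatrix}-1&0\\2&-2\end{bmatrix},\quad A_2=\begin{bmatrix}-0.15&-0.49\\1.5&-2.1\end{bmatrix},\quad A_3=\begin{bmatrix}-0.3&-0.15\\1.5&-1.8\end{bmatrix},
$$

$$
A_{d1}=\begin{bmatrix}-2&0.1\\0.5&-1\end{bmatrix},\quad A_{d2}=\begin{bmatrix}0&-3\\0.1&0.5\end{bmatrix},\quad A_{d3}=\begin{bmatrix}-0.5&0.2\\0.1&-0.3\end{bmatrix},
$$

with $B_1=(1,0)^T$, $B_2=(2,-1)^T$ and $B_3=(1,-1)^T$.

Take $\xi_1=(0,1)^T$, $\xi_2=(1,2)^T/\sqrt5$, $\xi_3=(1,1)^T/\sqrt2$ and $x_1=x_2=x_3=(0,1)^T$. The first two constraints in (29) hold for every graph. The last expression equals $-1$, $-2.69/\sqrt5$ and $-1.85/\sqrt2$ in the three modes, so (29) is feasible.

The design in [9] treats delays in $[0.3,0.5]$ with prescribed derivative bounds and several known rates. By Theorem 3, one delay-free controller handles all bounded measurable delays and all transition rates.

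**Case II.** Let $\xi_i=(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3)^T$, with indices modulo 3. Let $B_i$ be $\xi_i$ rotated counterclockwise by a right angle, and put

$$
A_i=\xi_i(\xi_i-B_i)^T,\qquad A_{di}=d_0I,\qquad 0\le d_0\le0.1.
$$

Each pair $(A_i,B_i)$ is controllable, and $\xi_{i\pm1}=-\frac12\xi_i\pm\frac{\sqrt3}2B_i$.

*Forward cycle.* Suppose that only the transitions $i\to i+1$ are possible. Take $x_i=25(\xi_i+1.2B_i)$. Then

$$
\xi_i^Tx_i=25,\qquad |\xi_{i+1}^Tx_i|<13.5,\qquad \xi_i^TA_ix_i=-5,\qquad |\xi_i^TA_{di}x_l|<3.9 .
$$

So (29) holds. The adaptive controller works for every delay bound, however large the three rates are.

*Reverse cycle.* Suppose that all transitions $i\to i-1$ are possible. Write $x_i=y_i\xi_i+v_iB_i$. Then (29) requires $y_i\ge0$, $v_i\ge y_i+1$ and

$$
y_{i-1}\ge\tfrac12y_i+\tfrac{\sqrt3}2v_i>y_i .
$$

This cannot hold around a cycle. Positive reverse rates, however small, therefore impose a finite delay limit on every causal controller, for each $\varepsilon>0$.

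*The gain must grow.* A common seminorm would satisfy (4) for the reverse cycle too, so none exists. By Corollary 2, even on the forward cycle with positive rates, no family of controllers with a uniform linear gain bound works robustly for all $h_2$. In particular, no fixed linear feedback does.

*The threshold $\mu=1$ is sharp.* Keep the reverse cycle and take $d_0=0$ and $\mu<1$. Choose gains $\Theta_i$ and matrices $P_i>0$ with

$$
(A_i+B_i\Theta_i)^TP_i+P_i(A_i+B_i\Theta_i)=-3I.
$$

Take positive rates so small that $\sum_j\lambda_{ij}P_j\le I$, and apply $u=\Theta_ix-F_iw$. With $\bar P=\max_i\|P_i\|$, the drift of $x^TP_{r_t}x$ is at most $-\|x\|^2+\varepsilon^2\bar P^2\|x(t-\tau_{r_t}(t))\|^2$. A change of variables for each delay gives

$$
\int_0^t\|x(t'-\tau_{r_{t'}}(t'))\|^2dt'\le\frac N{1-\mu}\Big(h_2\|\varphi\|^2+\int_0^t\|x(t')\|^2dt'\Big).
$$

By Dynkin's formula, the closed loop is stochastically stable for every $h_2$ as soon as $N\varepsilon^2\bar P^2<1-\mu$. Yet the graph condition fails. Thus Corollary 1 is false for every $\mu<1$. With $\varepsilon=0$ the same plant has no delayed term, so the assumption $\varepsilon>0$ cannot be dropped either.

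## 5. Conclusion

Robust delay-independent stabilizability has been characterized for Markovian jump systems with a strongly connected transition graph, when the delay and the uncertainty may depend on the past and the delay derivative may reach one. The exact condition depends on which transitions are possible and not on their rates. If causal controllers solve the problem for one full generator, then one delay-free adaptive sliding mode controller solves it for all admissible generators and all delay bounds, with a possibly smaller uncertainty radius. Exact conditions for $\mu<1$, and for delays fixed independently of the mode process, are not obtained here.
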